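# AN INITIAL WORKING SET WITHOUT TEMPORARY CONSTRAINTS FOR SPARSE GENERAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inertia-controlling method for nonconvex quadratic programming must start from a working set whose reduced Hessian is positive definite. This is usually arranged by imposing temporary constraints, whose removal may take a number of iterations proportional to the number of variables. We show that, when the variables are bounded, any feasible point can be moved quickly to a point that has such a working set consisting only of constraints of the problem. The objective rises by at most $\epsilon$, the final reduced gradient has norm at most $\epsilon$, and general linear constraints are treated with feasibility tolerance $\epsilon$. Nothing is assumed about inertia, degeneracy or conditioning.

The algorithm is deterministic and is analyzed in exact real arithmetic. Given a suitable nested-dissection tree, it needs $N\tau^2$ operations when the Karush-Kuhn-Tucker matrix has order $N$ and treewidth $\tau$, $N^{3/2}$ when its graph is planar, and $N^2$ for three-dimensional grids. These counts omit factors polylogarithmic in $N$, $1/\epsilon$ and the magnitude of the data, and they are the classical costs of a single factorization. If instead the point may not move, the least number of temporary bounds cannot be approximated in polynomial time within any constant factor unless P = NP, even for a planar Hessian with one negative eigenvalue.

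**Key words.** Nonconvex quadratic programming, inertia control, temporary constraints, negative curvature, nested dissection, factorization updates.

## 1. Introduction.

We consider the quadratic program (QP)

$$\begin{array}{ll}\underset{x\in\mathbb R^n}{\text{minimize}} & \varphi(x)=c^Tx+\tfrac12x^THx\\[2pt] \text{subject to} & \ell\le\begin{pmatrix}x\\ \mathcal Ax\end{pmatrix}\le u,\end{array}\tag{1.1}$$

where $H$ is any symmetric matrix, $\mathcal A$ is $m\times n$, and the bounds on $x$ are finite. The gradient is $g(x)=c+Hx$. Sparsity is measured by the graph of the Karush-Kuhn-Tucker (KKT) matrix

$$\begin{pmatrix}H&\mathcal A^T\\ \mathcal A&0\end{pmatrix},\tag{1.2}$$

whose order is $N=n+m$.

An active-set method maintains a *working set* $A$ of linearly independent active constraints. If the columns of $Z$ form a basis for the null space of $A$, then $Z^Tg$ and $Z^THZ$ are the reduced gradient and the reduced Hessian. The *inertia-controlling* methods that originate with Fletcher [11] need an initial working set for which $Z^THZ$ is positive definite. The constraints active at a given feasible point $x_0$ may not provide one, and so artificial *temporary constraints* are added.

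Gill, Murray, Saunders and Wright [16, Sections 4.4 and 7] point out that sparse methods have no reliable way to keep the temporary constraints few. They leave open how an initial working set can be found efficiently with the kind of linear algebra used in the main iterations.

Few temporary constraints do not by themselves make the start cheap. Consider

$$\varphi=\tfrac14y^2-y\sum_{i=1}^k x_i+\tfrac12\sum_{i=1}^k x_i^2,\qquad |x_i|\le i,\quad |y|\le 5k^2,$$

starting at the origin. The Hessian has one negative eigenvalue and can be factorized in $O(k)$ operations, and one temporary bound on $y$ suffices. However, $y$ is strictly between its true bounds wherever $\varphi\le0$, and the Hessian is indefinite as long as $y$ and some $x_i$ are free. Deleting the temporary bound therefore leads to $k$ constraint additions, each requiring a solve and a ratio test.

The task that matters is thus to reach a positive-definite reduced Hessian with *no* temporary constraints left, without giving up the objective value of $x_0$. For indefinite $H$, the only bound known to us is the one obtained by taking $O(n)$ ordinary iterations. The main purpose of this paper is to reduce these $n$ solves, up to logarithmic factors, to a number equal to the height of the elimination tree. For the standard classes of sparsity patterns the operation counts are as follows, with logarithmic factors omitted.

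| Graph of (1.2) | One factorization | $n$ solves | This paper |
|---|---|---|---|
| treewidth $\tau$ | $N\tau^2$ | $N^2\tau$ | $N\tau^2$ |
| planar | $N^{3/2}$ | $N^2$ | $N^{3/2}$ |
| three-dimensional grid | $N^2$ | $N^{7/3}$ | $N^2$ |

Our procedure still adds constraints one at a time. The saving rests on two observations. First, adding a constraint can only increase the Schur complements of a Cholesky factorization, so these matrices can undergo few significant changes. Second, if the most negative eigenvalue is reduced in stages, a search direction that ignores the insignificant changes still has negative curvature.

Practical starting procedures are given by Gould [18] and by Gill and Wong [17], and they fall back on temporary constraints. Forsgren [12] discusses factorizations that detect the wrong inertia during elimination. Solomonik [25] computes a symmetric indefinite factorization within the treewidth bound. Such factorizations examine one working set, but do not say which constraints will be met when the point moves.

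Much more is known in the convex case. Basis identification for linear programs is treated by Megiddo [23], and initial bases for convex QP by Forsgren, Gill and Wong [13]. Interior methods solve linear and convex quadratic programs of small treewidth in nearly linear time [8, 19], and exploit separators in linear programs [7]. For nonconvex problems, a complete local solution in comparable time is not to be expected in general. Finding a local minimizer is NP-hard [1], and finding a KKT point is CLS-complete [10]. Accordingly, our main theorem makes no claim about the signs of the multipliers.

Several ingredients are borrowed. We use the multifrontal organization of Duff and Reid [9] and standard updates by plane rotations [15]. Davis and Hager [6] propagate sparse updates exactly along a path of the tree. Communicating only the dominant direction of an accumulated matrix appears in Ghashami, Phillips and Li [14], and counting significant rows by a determinant appears in Cohen, Musco and Pachocki [5]. Iterates are stored implicitly on a tree in [8]. What is new is a deferred factorization that supplies directions of negative curvature for an indefinite matrix, and the resulting bound for the starting problem.

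Section 2 states the main theorem, and Section 3 describes the factorization. Section 4 applies it to problems with simple bounds, and Section 5 treats general constraints. Section 6 shows that minimizing the number of temporary bounds at a fixed point is intractable. Section 7 lists limitations and open questions.

Throughout, an *operation* is an arithmetic operation, square root or comparison on real numbers. We write $\|\cdot\|$ for the two-norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $M[v]$ for $v^TMv$.

## 2. Assembly Trees and the Main Theorem.

**2.1. Assembly trees.** An *assembly tree* is a rooted tree in which each node $t$ has at most two children and carries a set of indices $B_t$, called its *front*. The nodes whose fronts contain any given index must form a nonempty connected subtree. A symmetric matrix *conforms* to the tree if the two indices of every nonzero entry lie in a common front. Thus the tree is a tree decomposition of the graph of the matrix.

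Let $\partial_t$ be the intersection of $B_t$ with the front of the parent of $t$, with $\partial_t=\emptyset$ at the root. The sets $J_t=B_t\setminus\partial_t$ partition the indices. We write $s\le t$ if $s$ is in the subtree rooted at $t$, and define

$$V_t=\bigcup_{s\le t}J_s,\qquad f_t=|B_t|+1,\qquad S_t=\sum_{s\le t}f_s^2.$$

An index of $V_t$ occurs only in fronts of the subtree rooted at $t$. Hence a conforming matrix has at most $S_t$ nonzeros in the rows $V_t$, and none that joins $V_r$ to $V_{r'}$ for siblings $r$ and $r'$. If children are eliminated before parents, the rows of a Cholesky factor that belong to $J_t$ are supported on $B_t$.

Three numbers describe the tree:

- $S=\sum_t f_t^2$, which bounds the cost of a solve up to a constant factor;
- $h$, the largest sum of the $f_t$ along a path from the root to a leaf;
- $d$, the largest number of nodes on such a path.

The number of indices and the number of nodes are both at most $S$. A factorization costs $O(\sum f_t^3)$ operations, and

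$$\sum_t f_t^3\le\sum_t f_tS_t=\sum_s f_s^2\sum_{t\ge s}f_t\le hS.\tag{2.1}$$

The tree depends only on the sparsity pattern, and we regard it as part of the input.

**2.2. The main theorem.**

THEOREM 2.1. *Let a feasible point $x_0$ of (1.1), an assembly tree to which (1.2) conforms, and $0<\epsilon<1$ be given. Let $\Omega\ge2$ bound the magnitudes of the bounds on $x$ and of the entries of $H$, $\mathcal A$ and $c$. Put $L=\log(S\Omega/\epsilon)$. A deterministic algorithm finds, in*

$$O(d^3L^2\,hS)$$

*operations, a point $\bar x$ and a linearly independent set $A$ of constraints of (1.1) with the following properties, where $Z$ is an orthonormal basis for the null space of $A$.*

(a) *The point $\bar x$ satisfies the simple bounds exactly and the general constraints to within $\epsilon$. The simple bounds in $A$ are active, and the general constraints in $A$ are active to within $\epsilon$.*

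(b) $\varphi(\bar x)\le\varphi(x_0)+\epsilon$.

(c) *$Z^THZ$ is positive definite.*

(d) $\|Z^Tg(\bar x)\|\le\epsilon$.

A matrix of order zero counts as positive definite. In the terminology of [16], $\bar x$ is a *minimizer* with respect to $A$ for a nearby problem, in which $c$ and the bounds on $\mathcal Ax$ are changed by at most $\epsilon$. The matrices $H$ and $\mathcal A$ are not perturbed. The proof is completed in Section 5.

The task includes a test for definiteness. Take $c=0$, $x_0=0$ and the box $[-1,1]^n$. Then $A$ must be empty if $H\succeq4\epsilon I$, and nonempty if $H$ is not positive definite. One factorization is therefore a natural standard of comparison.

**2.3. Trees obtained from separators.** The next lemma is a form of nested dissection [20] that bisects the boundary as well as the interior, in the manner of Bhatt and Leighton [4].

LEMMA 2.2. *Fix $0\le\alpha<1$, and let $1\le\tau\le N$ with $N\ge2$. Suppose that every $k$-vertex subgraph of a graph on $N$ vertices can be split, by removing at most $\tau k^\alpha$ vertices, into two nonadjacent parts with at most $2k/3$ vertices each. Then the graph has an assembly tree in which every node of depth $j$ satisfies*

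$$2^j\le 2N/\tau\qquad\text{and}\qquad f_t=O\big(\tau(N/2^j)^\alpha\log N\big).$$

*Proof.* List the vertices of a subgraph by putting a separator first, followed by the two parts, each listed recursively. The edges that cross any position in this list are covered by $O(\log N)$ separators, one from each level of the recursion.

Suppose that the vertices are divided into two classes $U$ and $D$. After setting aside at most one vertex of each, we may assume that both classes have even size. Slide a window of half the length of the list from one end to the other. The number of vertices of $U$ in the window changes by at most one at a time, and its first and last values add up to $|U|$. Some window therefore contains exactly half of each class.

It follows that, if $|U\cup D|\le2k$, there is a set $X$ of at most $q(k)=c_0\tau k^\alpha\log N$ vertices whose removal leaves two nonadjacent parts, each containing at most half of $U$ and at most half of $D$. Here $c_0$ is a sufficiently large constant.

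Put $k_j=N/2^j$ and $a=1/(2^{-\alpha}-\frac12)$. With each node of depth $j$ we associate disjoint sets $U$ and $D$ such that $|U|\le k_j$, $|D|\le a\,q(k_j)$, and all neighbors of $U$ lie in $U\cup D$. At the root, $U$ contains every vertex.

If $a\,q(k_j)>k_j$, the node is a leaf with front $U\cup D$. Otherwise its front is $D\cup X$, and each of the two parts $W$ gives a child with sets $U\cap W$ and $(D\cap W)\cup X$. The size conditions persist because $(\frac12a+1)q(k_j)=a\,q(k_{j+1})$.

Each vertex leaves the sets $U$ at exactly one node, and below that node it is only inherited from parent to child. The condition on neighbors ensures that every edge lies in a front. Finally, a node is split only if $k_j\ge\tau$. ∎

Graphs of treewidth $\tau$ satisfy the hypothesis with $\alpha=0$ and $\tau+1$ in place of $\tau$. Planar graphs satisfy it with $\alpha=\frac12$ [21], and three-dimensional grids with $\alpha=\frac23$ [24], in both cases with constant $\tau$.

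Let $\widetilde O$ omit factors polynomial in $\log(N\Omega/\epsilon)$. The lemma gives $d=O(\log N)$ and $h=\widetilde O(\tau N^\alpha)$. Summing over depths gives $S=\widetilde O(N\tau)$ for $\alpha=0$, and $S=\widetilde O(\tau^2N^{2\alpha})$ for $\alpha\ge\frac12$.

COROLLARY 2.3. *With these trees, the algorithm of Theorem 2.1 takes $\widetilde O(N\tau^2)$ operations if the graph of (1.2) has treewidth at most $\tau$, where $\tau\ge1$. It takes $\widetilde O(N^{3/2})$ operations if the graph is planar, and $\widetilde O(N^2)$ if it is a subgraph of a three-dimensional grid.* ∎

## 3. A Factorization with Deferred Updates.

In this section and the next, all constraints are simple bounds. Each variable is either *free* or *fixed* at one of its bounds, and $F$ denotes the set of free variables. A fixed variable is never freed.

**3.1. The representation.** Choose a node $t$, called the *top*, and let $F_0$ be the present value of $F\cap V_t$. Within this section all fronts are intersected with $F_0$. Let $K$ be a conforming symmetric matrix indexed by $F_0$. Put $\mathcal I=F_0\setminus J_t$, and assume that

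$$K_{\mathcal I\mathcal I}\succeq\mu I\quad\text{for some }\mu>0.$$

The matrix $K$ itself may be indefinite. Cholesky elimination of the indices in $\mathcal I$ gives

$$K[v]=e(v)+C^0[v],\qquad e(v)=\sum_{s<t}\|R^0_sv\|^2=(Kv)_{\mathcal I}^TK_{\mathcal I\mathcal I}^{-1}(Kv)_{\mathcal I}.\tag{3.1}$$

Here $C^0$ is the Schur complement on $J_t$. The matrix $R_s^0$ is supported on $B_s$, and its block on $J_s$ is triangular and nonsingular.

Variables of $F_0$ will now be fixed one at a time. A vector is *admissible* if it vanishes on all variables fixed so far. For each $s<t$ we store three matrices:

- $R_s$, supported on $B_s$, whose block on the free part of $J_s$ is square, triangular and nonsingular;
- $U_s\succeq0$, indexed by $\partial_s$, which is the sum of the updates already sent to the parent;
- $D_s\succeq0$, indexed by $\partial_s$, which is the sum of the updates that have been deferred.

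Initially $R_s=R_s^0$ and $U_s=D_s=0$. Given parameters $0<\delta\le1/d$ and $\eta>0$, we maintain two relations. The first holds for every admissible $v$:

$$\|R_s^0v\|^2+\sum_{r\text{ child of }s}U_r[v]=\|R_sv\|^2+U_s[v]+D_s[v].\tag{3.2}$$

The second says that the deferred updates are relatively small:

$$E_s\equiv\delta(U_s+\eta I)-D_s\succ0.\tag{3.3}$$

The inverse of $E_s$ is stored and is modified by the Sherman-Morrison formula. At the top we store the matrix $C$, which is the restriction of $C^0+\sum_{r\text{ child of }t}U_r$ to the free part of $J_t$.

**3.2. Fixing a variable.** Figure 1 gives the update. A call of *fix* or *receive* that modifies the data of node $s$ is called an *event* at $s$.

```
procedure fix(i)
    s ← the node with i in J_s;  remove i from F;
    if s = t then delete row and column i of C
    else
        delete column i of R_s and restore the triangle by rotations;
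        remove the spare row a, which is supported on ∂_s;
        deposit(s, a)
    end if

procedure receive(s, w)
    set the components of w on fixed variables to zero;
    if s = t then C ← C + w w^T
    else
        rotate w into R_s, leaving a row a supported on ∂_s;
        deposit(s, a)
    end if

procedure deposit(s, a)
    D_s ← D_s + a a^T;
    while a^T E_s^{-1} a ≥ 1 do
        z ← E_s^{-1} a;   w ← D_s z / sqrt(z^T D_s z);
        D_s ← D_s − w w^T;   U_s ← U_s + w w^T;
        E_s ← E_s + (1 + δ) w w^T;
        receive(parent of s, w)
    end while
    E_s ← E_s − a a^T
```

Figure 1. Fixing a variable.

Define

$$\Lambda=1+\log\left(1+\frac{\|K\|_{\rm F}^2}{\mu\eta}\right).$$

LEMMA 3.1. *Every call of* fix *terminates and preserves (3.2) and (3.3). Over any sequence of calls, a node $s<t$ sends at most $2|\partial_s|\Lambda/\delta$ rows to its parent, and each node $s\le t$ has at most $5f_s\Lambda/\delta$ events.*

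*Proof.* Within the loop of *deposit*, the stored matrix satisfies

$$E_s=\delta(U_s+\eta I)-D_s+aa^T.$$

It is positive definite, since it was so on entry and only semidefinite terms are added.

Suppose that $\omega=a^TE_s^{-1}a\ge1$. Then $z\ne0$ and $(E_s-aa^T)[z]=\omega-\omega^2\le0$, so that

$$D_s[z]\ge\delta\,(U_s+\eta I)[z]>0.$$

Thus $w$ is well defined, and $D_s-ww^T\succeq0$ by the Cauchy-Schwarz inequality. The same inequality gives

$$w^T(U_s+\eta I)^{-1}w\ge\frac{(w^Tz)^2}{(U_s+\eta I)[z]}=\frac{D_s[z]}{(U_s+\eta I)[z]}\ge\delta.$$

Hence each row sent multiplies $\det(U_s+\eta I)$ by at least $1+\delta$.

Rotations preserve the Frobenius norm, and deleting entries does not increase it. At all times, therefore,

$$\|R_s\|_{\rm F}^2+\operatorname{tr}(U_s+D_s)\le\|R_s^0\|_{\rm F}^2+\sum_{r\text{ child of }s}\operatorname{tr}U_r.$$

Induction from the leaves and (3.1) give

$$\operatorname{tr}U_s\le\sum_{r\le s}\|R_r^0\|_{\rm F}^2\le\|K\|_{\rm F}^2/\mu.$$

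The logarithm of the determinant can thus increase by at most $|\partial_s|\Lambda$. Since $\log(1+\delta)\ge\delta/2$, this proves termination and the bound on the number of rows. The bound on events follows because $s$ has at most $|J_s|$ variables to fix and at most two children $r$, each with $\partial_r\subseteq B_s$.

On leaving the loop, $a^TE_s^{-1}a<1$. The final subtraction therefore leaves $E_s$ positive definite and restores (3.3).

For admissible $v$, neither rotations nor deletion of entries on fixed variables changes a sum of squares. The loop leaves $U_s+D_s$ unchanged, and each row $w$ adds $(w^Tv)^2$ to both sides of (3.2) at a parent below the top. Hence (3.2) is preserved. The triangular blocks stay nonsingular, because deleting a column or appending a row preserves full column rank. ∎

The number of events at a node thus depends on the size of its front, and not on the number of variables fixed below it.

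LEMMA 3.2. *For every admissible $v$,*

$$K[v]=\sum_{s<t}\|R_sv\|^2+C[v]+\sum_{s<t}D_s[v],\tag{3.4}$$

*and*

$$0\le\sum_{s<t}D_s[v]\le\delta d\,e(v)+\eta S\|v\|^2.\tag{3.5}$$

*Proof.* Let $k\ge1$, and add (3.2) over the nodes that are $k$ or more levels below $t$. All terms $U_s[v]$ cancel except those exactly $k$ levels below $t$. For $k=1$, the result together with (3.1) is (3.4). For any $k$, it shows that the sum of $U_s[v]$ over level $k$ is at most $e(v)$. There are at most $d$ levels and $S$ nodes, and so (3.5) follows from (3.3). ∎

**3.3. The search direction.** At the top we use ordinary inertia control. We keep a set $P$ of free indices of $J_t$, initially empty, with $C_{PP}\succ0$, together with the Cholesky factor of $C_{PP}$. An event at $t$ adds a semidefinite matrix of rank one or deletes an index. In either case $C_{PP}$ stays positive definite, and its factor is updated in $O(f_t^2)$ operations [15].

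At the start and after each event at $t$, we try to append the remaining free indices $j\in J_t$ to $P$, one at a time. If all are accepted, then $C\succ0$. At the first failure we stop and define $y$ by

$$y_P=-C_{PP}^{-1}C_{Pj},\qquad y_j=1,$$

with all other components zero. Then $C[y]\le0$.

The *search direction* is the unique admissible vector $p$ that agrees with $y$ on $J_t$ and satisfies $R_sp=0$ for all $s<t$. It is obtained by back substitution from the top down.

LEMMA 3.3. *If $C\succ0$, then $K[v]>0$ for every nonzero admissible $v$. Otherwise the search direction is nonzero and satisfies*

$$K[p]\le\delta d\,e(p)+\eta S\|p\|^2.\tag{3.6}$$

*Proof.* Suppose that $C\succ0$. If $v$ is nonzero on $J_t$, use (3.4). If not, use $K_{\mathcal I\mathcal I}\succ0$. The second assertion follows from (3.4), (3.5) and $C[y]\le0$. ∎

**3.4. The cost of a pass.** A *pass at $t$* starts with the factorization (3.1) and repeats the following step until $C\succ0$: move $x$ along $p$ or $-p$ to the nearest bound, and fix one variable that blocks the move. Steps of length zero are allowed. The pass also stops if no bound blocks the move. Since each step fixes a variable, there are at most $|F_0|$ steps.

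LEMMA 3.4. *If $H$ conforms to the tree, a pass can be performed in*

$$O\Big(\frac\Lambda\delta\sum_{s\le t}f_sS_s\Big)\tag{3.7}$$

*operations. This includes all ratio tests and the value of $g(x)^Tp$ at every step.*

*Proof.* The initial factorization costs $O(\sum_{s\le t}f_s^3)$. An event at $s$, or one trip through its loop, costs $O(f_s^2)$ at that node. At the top there are at most $|J_t|$ successful trials, and at most one failure initially and after each event. By Lemma 3.1, all this work is within (3.7).

The events caused by fixing one variable occur along a path leading up from its node. Let $r$ be the highest node at which one occurs. The matrices $R_s$ outside the subtree of $r$ are unchanged, and so is $y$ unless $r=t$. Hence $p$ changes only on $V_r$, and it can be recomputed there in $O(S_r)$ operations.

The iterate is stored as $x=\hat x+\alpha p$, so that a move changes only the scalar $\alpha$. When $p_i$ changes, $\hat x_i$ is reset so as to leave $x_i$ unchanged. Each variable confines $\alpha$ to an interval. Each node $s$ stores the intersections of these intervals over $J_s$ and over $V_s$, with variables that attain the endpoints. After the change on $V_r$, these data are restored in $O(S_r+d)$ operations. The ratio test in either direction is then read off at the top.

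We also store the scalars $g(x)^Tp$ and $H[p]$. A move changes the first by the increment of $\alpha$ times the second. When $p$ is replaced by $p'$, they change by $g(x)^T(p'-p)$ and $(p'-p)^TH(p'+p)$ respectively. Both expressions involve only the rows $V_r$ of $H$, and cost $O(S_r)$.

Charge each cost $O(S_r)$ to an event at $r$, and apply Lemma 3.1. The remaining cost, $O(d)$ per step, totals $O(dS_t)$, which is within (3.7) because $d\le1/\delta$. ∎

## 4. Problems with Simple Bounds.

In this section $H$ conforms to a given assembly tree, and infinite bounds are allowed. We begin with a feasible point $x$ and any set $F$ such that the variables outside $F$ are at bounds.

**4.1. Removing negative curvature.**

THEOREM 4.1. *Let $\epsilon>0$ and $L_1=\log(2+S\|H\|_{\rm F}/\epsilon)$. In $O(d^3L_1^2\,hS)$ operations one can find either a feasible ray along which $\varphi$ is unbounded below, or a feasible point $\bar x$ and a set $\bar F\subseteq F$ such that the variables outside $\bar F$ are at bounds and*

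$$\varphi(\bar x)\le\varphi(x),\qquad H_{\bar F\bar F}\succeq-\epsilon I.$$

*Proof.* The algorithm is given in Figure 2. The root has depth zero.

```
λ ← ‖H‖_F;
while λ > ε do
    for each node t, children before parents, do
        σ_t ← λ/2 − depth(t)·λ/(4d);
        K ← H + σ_t I, restricted to the free variables of V_t;
        perform a pass at t with δ = 1/(200 d²) and η = λ/(100 S),
            moving along p if g^T p ≤ 0 and along −p otherwise;
        if a move was not blocked then stop (unbounded)
    end for
    λ ← λ/2
end while
```

Figure 2. Removing negative curvature.

We claim that $H_{FF}\succeq-\lambda I$ whenever the outer test is reached, and that $H+\sigma_tI$ is positive definite on $F\cap V_t$ after the pass at $t$. The first claim holds initially. Neither claim is disturbed when $F$ shrinks.

Consider the pass at $t$. Its children were processed with the shift $\sigma_t-\mu$, where $\mu=\lambda/(4d)$, and no entry of $H$ joins their subtrees. Hence $K_{\mathcal I\mathcal I}\succeq\mu I$, as Section 3 requires. Lemma 3.3 now gives the second claim for $t$. The shift at the root is $\lambda/2$, which gives the first claim for the next value of $\lambda$.

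We next show that every search direction has negative curvature for $H$. Put $M=K+\lambda I$. The first claim implies that $M\succeq0$, and therefore

$$(Mp)_{\mathcal I}^TM_{\mathcal I\mathcal I}^{-1}(Mp)_{\mathcal I}\le M[p].$$

Moreover, $M_{\mathcal I\mathcal I}\preceq(1+\lambda/\mu)K_{\mathcal I\mathcal I}\preceq5d\,K_{\mathcal I\mathcal I}$. Substituting $Kp=Mp-\lambda p$ in (3.1), we obtain

$$e(p)\le10d\,M[p]+\frac{2\lambda^2}{\mu}\|p\|^2=10d\,K[p]+18d\lambda\|p\|^2.$$

With the chosen values of $\delta$ and $\eta$, inequality (3.6) becomes

$$K[p]\le\tfrac1{20}K[p]+\tfrac1{10}\lambda\|p\|^2.$$

Thus $K[p]<\frac18\lambda\|p\|^2$. Since $\sigma_t>\lambda/4$,

$$H[p]=K[p]-\sigma_t\|p\|^2<-\tfrac18\lambda\|p\|^2.$$

Every move therefore has nonpositive initial slope and negative curvature. It does not increase $\varphi$, and if it is not blocked it defines the required ray.

In every pass $\epsilon<\lambda\le\|H\|_{\rm F}$, so that $\Lambda=O(L_1)$. Nodes of equal depth have disjoint subtrees. By Lemma 3.4 and (2.1), their passes together cost $O(d^2L_1hS)$. There are $d$ depths and $O(L_1)$ values of $\lambda$. ∎

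**4.2. Reaching a minimizer.** When the free Hessian is positive definite, the Newton step may still be blocked many times. The same factorization deals with these additions.

THEOREM 4.2. *Suppose that $H_{FF}\succeq\theta I$ for a given $\theta>0$. Let $\epsilon>0$ and*

$$L_2=\log\big(2+S+\|H\|_{\rm F}+\|g(x)\|+1/\theta+1/\epsilon\big).$$

*In $O(dL_2^2\,hS)$ operations one can find a feasible point $\bar x$ and a set $\bar F\subseteq F$ such that the variables outside $\bar F$ are at bounds, $\varphi(\bar x)\le\varphi(x)$, and $\|g(\bar x)_{\bar F}\|\le\epsilon$.*

*Proof.* Define $\gamma=g_F^TH_{FF}^{-1}g_F$. This is twice the difference between $\varphi(x)$ and the minimum of $\varphi$ when the free variables are unrestricted and the others are held at their values. We describe a round that does not increase $\varphi$ and multiplies $\gamma$ by at most $47/48$.

Compute $\gamma$ by a Cholesky factorization, and suppose that $\gamma>0$. Put

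$$\hat g=g_F/\sqrt\gamma,\qquad K=\begin{pmatrix}H_{FF}&\hat g\\ \hat g^T&\frac14\end{pmatrix}.$$

Add the new index to every front, and add a new root whose front contains only this index. The parameters $d'$, $h'$, $S'$ of the new tree are within constant factors of $d$, $h$, $S$. We perform a pass at the new root with

$$\mu=\theta,\qquad\delta=\frac1{32d'},\qquad\eta=\frac1{32S'(1+2/\theta)}.$$

Its search directions have the form $(q,1)$. We move $x$ with velocity $\sqrt\gamma\,q$, and regard the last component as time. The round ends when $C>0$ or when the elapsed time $\zeta$ reaches $\frac18$.

For a direction $(q,1)$, write $e=e(q,1)$. By (3.1),

$$e=H[q]+2\hat g^Tq+1=K[(q,1)]+\tfrac34.$$

Let $\|q\|_H^2=H[q]$. The triangle inequality gives $\|q\|_H\le1+\sqrt e$, and so $\|q\|^2\le2(1+e)/\theta$. It follows from (3.6) that

$$e-\tfrac34\le\tfrac1{32}e+\tfrac1{32}(1+e).$$

Hence $e\le\frac56$ and $\|q\|_H\le2$.

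Let $x$ and $g$ be the point and gradient at the start of the round. The function $\psi(v)=g^Tv+\frac12H[v]$ is convex on vectors supported on $F$. Every velocity satisfies

$$\psi(\sqrt\gamma\,q)=\tfrac12\gamma(e-1)\le-\gamma/12.$$

The total displacement $\Delta$ is $\zeta$ times a convex combination of velocities. Since $\psi(0)=0$ and $\zeta\le1$, convexity gives

$$\varphi(x+\Delta)\le\varphi(x)-\zeta\gamma/12,\qquad\|\Delta\|_H\le2\zeta\sqrt\gamma.\tag{4.1}$$

Let $F'$ and $\gamma'$ refer to the end of the round. Suppose first that $\zeta=\frac18$. Then $\varphi$ has fallen by at least $\gamma/96$. The unrestricted minimum has not fallen, since it is now taken over a subset. Thus $\gamma'\le\frac{47}{48}\gamma$.

Otherwise $C>0$. By Lemma 3.3, $K$ is positive definite on $F'$ together with the new index, which means that $g_{F'}^TH_{F'F'}^{-1}g_{F'}<\gamma/4$. The new gradient is $g+H\Delta$. Since $H_{FF}\succ0$, we also have

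$$(H\Delta)_{F'}^TH_{F'F'}^{-1}(H\Delta)_{F'}\le\|\Delta\|_H^2.$$

The triangle inequality and (4.1) now give $\sqrt{\gamma'}\le\frac12\sqrt\gamma+\frac14\sqrt\gamma$, and again $\gamma'\le\frac{47}{48}\gamma$.

Initially $\gamma\le\|g\|^2/\theta$, and at all times $\|g_F\|^2\le\|H\|\gamma$. Therefore $O(L_2)$ rounds suffice. In each round $\|\hat g\|^2\le\|H\|$, so that $\Lambda=O(L_2)$ and the round costs $O(dL_2hS)$. ∎

**4.3. Second-order points.** Theorem 4.1 never increases the objective, and so it can be combined with a first-order method. Let $\Pi$ denote projection onto the box.

COROLLARY 4.3. *Suppose that the bounds are finite. Let $\Gamma>0$ satisfy $\Gamma\ge\|H\|$, let $\varphi_*$ be the least feasible value of $\varphi$, and let $\epsilon_1,\epsilon>0$. From a feasible $x_0$, at most*

$$1+2\Gamma\big(\varphi(x_0)-\varphi_*\big)/\epsilon_1^2$$

*applications of Theorem 4.1, each followed by one projected-gradient step, yield a feasible $x$ such that $\Gamma\|x-\Pi(x-g(x)/\Gamma)\|\le\epsilon_1$ and $H\succeq-\epsilon I$ on the variables strictly between their bounds.*

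*Proof.* After each application, stop if the first inequality holds. Otherwise replace $x$ by $\Pi(x-g(x)/\Gamma)$, which lowers $\varphi$ by at least $\epsilon_1^2/(2\Gamma)$, and reset $F$ to the variables strictly between their bounds. ∎

The cost depends only polylogarithmically on the curvature tolerance $\epsilon$.

## 5. General Linear Constraints.

We now prove Theorem 2.1. The general constraints are converted into bounds on new variables, in a way that allows $\mathcal A$ to have dense rows.

**5.1. Partial sums.** Assign each nonzero $a_{ij}$ of $\mathcal A$ to one node whose front contains both constraint $i$ and variable $j$. For each node $t$ and each constraint $i\in B_t$, introduce a variable $w_{it}$ and the equation

$$w_{it}-\sum_{\substack{r\text{ child of }t\\ i\in B_r}}w_{ir}-\sum_{a_{ij}\text{ assigned to }t}a_{ij}x_j=0.\tag{5.1}$$

Write $w_i$ for the variable $w_{it}$ at the node with $i\in J_t$. Equations (5.1) imply that $w_i=(\mathcal Ax)_i$. We give $w_i$ the bounds of constraint $i$, and leave the other new variables unbounded.

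Let $\xi=(x,w)$, and write (5.1) as $G\xi=Tw-\widehat Ax=0$. The matrix $T$ is nonsingular. Each entry of $T^{-1}$ is zero or one, and each entry of $T^{-1}\widehat A$ is zero or an entry of $\mathcal A$. All dimensions of these matrices are at most $S$. With $\kappa=2S\Omega$, every $\xi$ therefore satisfies

$$\|\xi\|\le\kappa\big(\|x\|+\|G\xi\|\big),\qquad|w_i-(\mathcal Ax)_i|\le\kappa\|G\xi\|.\tag{5.2}$$

The box for $x$ has diameter at most $\kappa$, and $\varphi$ varies over it by at most $\kappa^3$.

In each front $B_t$, replace every constraint $i$ by the (at most three) new variables in its equation (5.1) at $t$. The result is an assembly tree for $\xi$ whose fronts are at most three times as large. Each row of $G$ is supported in one front, and there are $O(f_t)$ such rows at node $t$. Thus $G^TG$ conforms to the new tree and can be formed in $O(\sum f_t^3)$ operations.

**5.2. The point.** Extend $x_0$ to $\xi_0$ with $G\xi_0=0$. This point satisfies all the bounds. Define

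$$\theta=\frac{\epsilon}{4\kappa^4},\qquad\rho=1+\frac{2\kappa^5}{\epsilon^2},$$

$$\Phi(\xi)=\varphi(x)+\rho\|G\xi\|^2,\qquad\Psi(\xi)=\Phi(\xi)-\theta\|\xi-\xi_0\|^2.$$

For any $\xi$ within the bounds, (5.2) applied to $\xi-\xi_0$ gives

$$\theta\|\xi-\xi_0\|^2\le\tfrac12\epsilon\big(1+\|G\xi\|^2\big),\tag{5.3}$$

and hence

$$\Psi(\xi)\ge\varphi(x_0)-2\kappa^3+(\rho-1)\|G\xi\|^2.\tag{5.4}$$

In particular, $\Psi$ is bounded below.

Apply Theorem 4.1 to $\Psi$, starting at $\xi_0$, with tolerance $\theta$. The result satisfies $\Psi(\xi)\le\Psi(\xi_0)=\varphi(x_0)$. By (5.4), $\|G\xi\|\le\epsilon/\kappa$, and then (5.3) gives $\Phi(\xi)\le\varphi(x_0)+\epsilon$. On the free variables,

$$\nabla^2\Phi=\nabla^2\Psi+2\theta I\succeq\theta I.$$

Next apply Theorem 4.2 to $\Phi$ with tolerance $\epsilon/\kappa$, and let $\bar\xi=(\bar x,\bar w)$ be the result. We still have $\Phi(\bar\xi)\le\varphi(x_0)+\epsilon$, which implies property (b). It also implies that $\rho\|G\bar\xi\|^2\le2\kappa^3$, so that $\|G\bar\xi\|\le\epsilon/\kappa$.

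Let $A'$ consist of the constraints of (1.1) that correspond to fixed variables $x_j$ or $w_i$. Property (a) for $A'$ follows from (5.2).

Suppose that $A'v=0$, and put $\xi_v=(v,T^{-1}\widehat Av)$. This vector vanishes on the fixed variables and satisfies $G\xi_v=0$ and $\|v\|\le\|\xi_v\|\le\kappa\|v\|$. Therefore

$$H[v]=\nabla^2\Phi[\xi_v]\ge\theta\|v\|^2,\qquad|g(\bar x)^Tv|=|\nabla\Phi(\bar\xi)^T\xi_v|\le\epsilon\|v\|.$$

These are properties (c) and (d) for the null space of $A'$.

Every quantity inside the logarithms $L_1$ and $L_2$ is bounded by a fixed power of $\kappa/\epsilon$. The two applications therefore cost $O(d^3L^2hS)$ operations.

**5.3. Linear independence.** It remains to select a basis $A$ from the rows of $A'$, which leaves the null space unchanged.

List the rows of $G$, followed by the unit rows of the fixed variables. The rows of $G$ are independent. Modulo their span, the unit row of $w_i$ equals row $i$ of $\mathcal A$. It therefore suffices to find the rows in this list that are independent of their predecessors.

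Assign each row of $G$ to its node, and each unit row to the node whose set $J_t$ contains its variable. Process children before parents. At node $t$, order the columns with $J_t$ first, and take the rows present there in list order. Reduce each by the earlier ones until it vanishes or has a new leading position. Discard the zero rows, keep the rows that lead in $J_t$, and pass the others to the parent. At most $|\partial_t|$ rows are passed, so each node handles $O(f_t)$ rows in $O(f_t^3)$ operations.

The rows that are kept form a block triangular matrix of full row rank. Since a row is only ever modified by earlier rows, the span of each initial segment of the list is unchanged. The rows kept are thus exactly those that were independent of their predecessors. By (2.1) the selection costs $O(hS)$ operations, and the proof of Theorem 2.1 is complete. ∎

## 6. Temporary Bounds at a Fixed Point.

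Suppose now that $x_0$ may not move and that no constraint is active there. With dense temporary constraints, the number needed is the number of nonpositive eigenvalues of $H$. Temporary *bounds* have the advantage of preserving sparsity. Let $b(H)$ be the least number of variables that must be fixed to leave a positive-definite principal submatrix.

THEOREM 6.1. *Consider nonsingular rational symmetric matrices with a planar graph and exactly one negative eigenvalue.*

(a) *For infinitely many $N$, there is such a matrix $H$ of order $N$ with $b(H)\ge\frac13\sqrt N$.*

(b) *Unless* P = NP, *no polynomial-time algorithm approximates $b(H)$ within a constant factor for all such matrices.*

*Proof.* We first ignore planarity, and use the following result of Amaldi and Kann [2], which builds on [3]. Given a solvable integer system $Mz=r$ with $r\ne0$, it is NP-hard to approximate the least number of nonzeros in a solution within any constant factor.

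Let $z_0$ be any rational solution, and put

$$Q=\rho M^TM+\rho^{-1}I,\qquad H=Q^{-1}-z_0z_0^T.$$

Let $X$ be a set of indices with complement $F$. The inverse of $(Q^{-1})_{FF}$ is the Schur complement of $Q_{XX}$ in $Q$. Hence $H_{FF}$ is positive definite, singular, or has a negative eigenvalue according as

$$\min_{z:\ z_F=0}\ \Big(\rho\|Mz-r\|^2+\rho^{-1}\|z-z_0\|^2\Big)$$

is less than, equal to, or greater than one.

By Cramer's rule, one can choose an integer $\rho$ of polynomial length that works for all $X$ simultaneously. The minimum is then less than one if $Mz=r$ has a solution supported on $X$, and greater than one otherwise. Thus $b(H)$ is the least number of nonzeros in a solution. All principal submatrices of $H$ are nonsingular. Since $r\neq0$ and $H$ is a rank-one modification of $Q^{-1}$, it has exactly one negative eigenvalue.

We now convert any $H$ of order $n\ge2$ with these last two properties into a planar matrix $\widehat H$ such that

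$$\tfrac12b(H)\le b(\widehat H)\le b(H).\tag{6.1}$$

Draw $n$ lines in general position. Introduce one variable for each of the $n$ pieces of each line and one for each crossing, making $N=(3n^2-n)/2$ variables $\xi$. At the crossing $s$ of lines $i$ and $j$, let $a,a'$ be the adjacent pieces of line $i$ and $b,b'$ those of line $j$. Following the familiar crossover by sums [22], impose

$$s=a+b,\qquad s=a'+b,\qquad s=a+b'.$$

Write these equations as $G\xi=0$. In a solution, all pieces of line $i$ have a common value $x_i$, and each crossing has the value $x_i+x_j$.

Designate one piece of each line. Let $\widehat H_0$ have the entry $H_{ii}$ on the designated piece of line $i$, and the entry $H_{ij}$ on the pair $a,b$ at the crossing of lines $i$ and $j$. Put $\widehat H=\widehat H_0+\rho'G^TG$. Its edges join a crossing to an adjacent piece, or join two consecutive pieces around a crossing, and so its graph is planar.

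The designated values and $G\xi$ together form a system of coordinates. In these coordinates $\widehat H$ becomes

$$\begin{pmatrix}H&W^T\\W&W'+\rho'I\end{pmatrix},$$

where $W$ and $W'$ do not depend on $\rho'$. The eigenvalues of the principal submatrices of $H$ are bounded away from zero by a number of polynomial length. For a suitable $\rho'$ of polynomial length, the trailing block is therefore positive definite, and each principal submatrix of its Schur complement has the same inertia as the corresponding submatrix of $H$. Thus $\widehat H$ is nonsingular with one negative eigenvalue. Fixing designated pieces shows that $b(\widehat H)\le b(H)$.

Conversely, suppose that fixing $k$ variables makes $\widehat H$ positive definite. These variables lie on at most $2k$ lines. Any nonzero $x$ that vanishes on those lines extends to a solution $\xi$ that vanishes on the $k$ variables, and $H[x]=\widehat H[\xi]>0$. This proves (6.1), and hence (b).

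For (a), take $H=I-2\cdot\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. It has both required properties and $b(H)=n$. Thus $b(\widehat H)\ge n/2\ge\frac13\sqrt N$. ∎

## 7. Conclusions and Topics for Further Research.

For planar patterns, the two versions of the starting problem behave very differently. If the point stays where it is, even approximate minimization of the number of temporary bounds is NP-hard. If the point may move, temporary constraints can be avoided altogether, within the tolerances of Theorem 2.1, at a polylogarithmic multiple of the classical cost of one factorization. The same cost bound holds for small treewidth and for three-dimensional grids.

Several questions remain. The analysis is in exact arithmetic, and we have neither a rounding-error analysis nor computational experience. The factor $d^3L^2$ is large, and a practical version would need much less conservative thresholds. General constraints are handled with a feasibility tolerance, and we do not know whether exact feasibility, or a bound independent of $\epsilon$, is possible at comparable cost. Finally, $hS$ can exceed the cost of a factorization on irregular trees. It is open whether the cost of a factorization can be matched, up to logarithmic factors, for every sparsity pattern.

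## REFERENCES

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] E. Amaldi and V. Kann, *On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems*, Theoret. Comput. Sci., 209 (1998), pp. 237–260.

[3] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, *The hardness of approximate optima in lattices, codes, and systems of linear equations*, J. Comput. System Sci., 54 (1997), pp. 317–331.

[4] S. N. Bhatt and F. T. Leighton, *A framework for solving VLSI graph layout problems*, J. Comput. System Sci., 28 (1984), pp. 300–343.

[5] M. B. Cohen, C. Musco, and J. Pachocki, *Online row sampling*, Theory Comput., 16 (2020).

[6] T. A. Davis and W. W. Hager, *Modifying a sparse Cholesky factorization*, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 606–627.

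[7] S. Dong, G. Goranci, L. Li, S. Sachdeva, and G. Ye, *Fast algorithms for separable linear programs*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

[8] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, in Proc. ACM Symposium on Theory of Computing, 2021.

[9] I. S. Duff and J. K. Reid, *The multifrontal solution of indefinite sparse symmetric linear equations*, ACM Trans. Math. Softw., 9 (1983), pp. 302–325.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. ACM Symposium on Theory of Computing, 2024; arXiv:2311.13738.

[11] R. Fletcher, *A general quadratic programming algorithm*, J. Inst. Math. Applics., 7 (1971), pp. 76–91.

[12] A. Forsgren, *Inertia-controlling factorizations for optimization algorithms*, Appl. Numer. Math., 43 (2002), pp. 91–107.

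[13] A. Forsgren, P. E. Gill, and E. Wong, *Primal and dual active-set methods for convex quadratic programming*, Math. Program., 159 (2016), pp. 469–508.

[14] M. Ghashami, J. M. Phillips, and F. Li, *Continuous matrix approximation on distributed data*, Proc. VLDB Endow., 7 (2014), pp. 809–820.

[15] P. E. Gill, G. H. Golub, W. Murray, and M. A. Saunders, *Methods for modifying matrix factorizations*, Math. Comp., 28 (1974), pp. 505–535.

[16] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, *Inertia-controlling methods for general quadratic programming*, SIAM Rev., 33 (1991), pp. 1–36.

[17] P. E. Gill and E. Wong, *Methods for convex and general quadratic programming*, Math. Program. Comput., 7 (2015), pp. 71–112.

[18] N. I. M. Gould, *An algorithm for large-scale quadratic programming*, IMA J. Numer. Anal., 11 (1991), pp. 299–324.

[19] Y. Gu, Z. Song, and L. Zhang, *Faster algorithms for structured linear and kernel support vector machines*, in Proc. International Conference on Learning Representations, 2025.

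[20] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

[21] R. J. Lipton and R. E. Tarjan, *A separator theorem for planar graphs*, SIAM J. Appl. Math., 36 (1979), pp. 177–189.

[22] W. F. McColl, *Planar crossovers*, IEEE Trans. Comput., C-30 (1981), pp. 223–225.

[23] N. Megiddo, *On finding primal- and dual-optimal bases*, ORSA J. Comput., 3 (1991), pp. 63–65.

[24] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, *Geometric separators for finite-element meshes*, SIAM J. Sci. Comput., 19 (1998), pp. 364–386.

[25] E. Solomonik, *Sparse LDL, LU, and inverse butterfly factorization via tree decomposition*, arXiv:2504.20305, 2025.
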